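# The Trade-off Between Oracle Calls and Computation Rounds in Decentralized Finite-Sum Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\mu$-strongly-convex-$\mu$-strongly-concave minimax problems on $m$ nodes with $n$ components each. Given only the global smoothness $L$ and the mean-squared smoothness $\bar L$, the algorithm of Chen, Wei, Ye and Luo is near-optimal in both the total number $W$ of oracle calls and the number $D$ of parallel computation rounds. We show that these two goals can conflict polynomially once the smoothness of the local functions is also given.

For $L\ge2\mu$, accuracy $\epsilon\le1/64$ and unrestricted dimension, we determine the achievable pairs $(W,D)$ with $W\ge mn\log(1/\epsilon)$ up to absolute constants. With $\tau=\mu^{-1}\log(1/\epsilon)$, the new constraint is that
$$D=\Omega(nL\tau)\qquad\text{or}\qquad WD=\Omega(n\bar L^2\tau^2).$$
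It holds for all randomized first-order algorithms, even with free communication and identical local functions. The hard instances are quadratic and have exponentially large dimension. An extragradient method with two snapshots attains the whole frontier.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y),\qquad f_i(x,y):=\frac1n\sum_{j=1}^n f_{i,j}(x,y),\tag{1}$$
where $f$ is $\mu$-strongly-convex-$\mu$-strongly-concave and only node $i$ can access the components $f_{i,j}$. Computation is measured in two ways. The number $W$ of local incremental first-order oracle (LIFO) calls is the total work. The number $D$ of computation rounds is the parallel time, where each node makes at most one call per round.

Write $\tau=\mu^{-1}\log(1/\epsilon)$. Chen et al. [1] proposed DIVERSE, whose leading costs are $\min\{mnL,\sqrt{mn}\bar L\}\tau$ calls and, up to a logarithm, $(L+\min\{nL,\sqrt{n/m}\,\bar L\})\tau$ rounds. They proved nearly matching lower bounds for linear-span methods. Earlier guarantees, such as those of Kovalev et al. [3], were stated in terms of larger local constants.

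One may ask how far the bounds of [1] can be improved when local constants are available in addition to the global ones. For example, if each $f_i$ is $L_l$-smooth, sampling whole nodes instead of components has leading cost $n\sqrt m L_l\tau$ calls [2, 5]. This can be far below the cost of DIVERSE, but each step then takes $n$ rounds. Can one method have the advantages of both?

We show that in general it cannot, and we determine the trade-off. Let $\delta$ be the mean-squared smoothness of the differences $f_i-f$; one may always take $\delta=\min\{L_l,\bar L\}$. Consider the conditions
$$D\ge c\,L\tau,\tag{C1}$$
$$W\ge c\,\min\{mnL,\ n\sqrt m\,\delta,\ \sqrt{mn}\,\bar L\}\,\tau,\tag{C2}$$
$$D\ge c\,\min\{nL\tau,\ n\bar L^2\tau^2/W\}.\tag{C3}$$
Assume $L\ge2\mu$, $\epsilon\le1/64$ and $\max\{D,\,mn\log(1/\epsilon)\}\le W\le mD$. The term $mn\log(1/\epsilon)$ is the additive cost that DIVERSE also pays. Our results are as follows.

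- With $c=2^{-20}$, the conditions are necessary for every randomized first-order algorithm that works in all dimensions (Theorem 4.2).
- With $c=1$, they are sufficient for an algorithm with $O(W)$ expected calls and $O(D)$ expected rounds (Theorem 3.2).

The main contribution is (C3). It implies that, for suitable parameters, the factors by which an algorithm exceeds the optimal calls and the optimal rounds have product $\Omega(m^{1/4})$. For other parameters, saving a constant factor in rounds costs a factor $\Omega(\sqrt m)$ in calls. Both examples are given in Appendix A.

## 2 Preliminaries

We first fix the problem class and the cost model, and then discuss earlier work.

### 2.1 Problem Setup

Let $z=(x,y)$ and $g_{i,j}=(\nabla_xf_{i,j},-\nabla_yf_{i,j})$. Put $g_i=\frac1n\sum_jg_{i,j}$ and $g=\frac1m\sum_ig_i$, and let $z^*$ be the saddle point. The orthogonal projection onto a subspace $\mathcal V$ is denoted by $P_{\mathcal V}$. The following inequalities are required for all $z,z'$.

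**Assumption 2.1** (strong monotonicity). $\langle g(z)-g(z'),z-z'\rangle\ge\mu\|z-z'\|^2$.

**Assumption 2.2** (global smoothness). $\|g(z)-g(z')\|\le L\|z-z'\|$.

**Assumption 2.3** (mean-squared smoothness). $\frac1{mn}\sum_{i,j}\|g_{i,j}(z)-g_{i,j}(z')\|^2\le\bar L^2\|z-z'\|^2$.

**Assumption 2.4** (node-level smoothness). $\frac1m\sum_i\|(g_i-g)(z)-(g_i-g)(z')\|^2\le\delta^2\|z-z'\|^2$.

The first three assumptions are those of [1]. A variance is at most a second moment, so Assumption 2.3 implies Assumption 2.4 with $\delta=\bar L$. Likewise, $L_l$-smoothness of every $f_i$ implies it with $\delta=L_l$. Throughout the paper,
$$0<2\mu\le L\le\bar L,\qquad 0\le\delta\le\bar L,\qquad 0<\epsilon\le1/64 .$$

Algorithms start at the origin and know these constants. A pair $(W,D)$ is *achievable* if some algorithm, on every instance satisfying Assumptions 2.1–2.4 in every dimension, returns $\hat z$ with
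$$\mathbb E\|\hat z-z^*\|^2\le\epsilon\|z^*\|^2$$
using at most $W$ calls and $D$ rounds in expectation. A round contains between $1$ and $m$ calls, so we may assume $D\le W\le mD$.

**Table 1.** Costs in units of $nL\tau$ when each $f_i$ is $L$-smooth and $\bar L=\theta\sqrt nL$. Here $1\le\theta\le\sqrt m\le n$ and $L/\mu\ge2^{20}\sqrt m$. The first row also assumes that each $f_i$ is strongly-convex-strongly-concave and that the bound $\bar L$ holds at each node.

| Method | LIFO calls $W$ | Computation rounds $D$ |
|---|---|---|
| OADSVI [3] | $O(\theta m)$ | $O(\theta)$ |
| DIVERSE [1] | $O(\theta\sqrt m)$ | $\tilde O(\theta/\sqrt m)$ |
| Theorem 3.2, any $w\in[\sqrt m,\theta\sqrt m]$ | $O(w)$ | $O(\min\{1,\theta^2/w\})$ |
| Lower bound, Theorem 4.2 | $\Omega(\sqrt m)$ | $\Omega(\min\{1,\theta^2/W\})$ |

### 2.2 Related Work

The closest work is [1], which bounds calls and rounds separately. Condition (C1) is the classical bound of Zhang et al. [13]. For restricted algorithm classes, the terms of (C2) that do not involve $\delta$ appear in [1, 4], and the term $\sqrt m\,\delta\tau$ for $n=1$ appears in [5, 6]. As observed in [1], the lower bounds of [3] require the local mean-squared constant to equal $\sqrt nL_l$. This excludes the regime $\bar L\gg\sqrt nL_l$ in which local smoothness creates our trade-off.

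Woodworth et al. [8] and Novoselov et al. [9] compare local computation with communication under stochastic oracles. Our trade-off remains when communication is free. Jin et al. [7] give algorithmic trade-offs between full gradients and sampled components on one machine. Wu et al. [10] and Peng et al. [11] prove finite-sum minimax lower bounds for unrestricted randomized algorithms, for nonconvex objectives and total calls. We know of no earlier bound of the form (C3).

We use several existing ideas. Our algorithm combines the anchored extragradient step of Alacaoglu and Malitsky [2] with nested snapshots in the spirit of Zhou et al. [12]. Our global hard function is a bilinear chain as in [13], and its components are built from creation operators on the full Fock space [14]. The removal of the span assumption follows the simulation idea of Chewi et al. [15].

## 3 Algorithm and Complexity Analysis

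### 3.1 Algorithm Design

We use two unbiased estimators of $g(z)-g(z')$. Each use draws fresh samples.

- The *node estimator* $\mathsf N_k(z,z')$ averages $g_i(z)-g_i(z')$ over $k$ distinct, uniformly chosen nodes. It costs $2kn$ calls and $2n$ rounds.
- The *component estimator* $\mathsf C_b(z,z')$ chooses $\min\{b,m\}$ distinct nodes uniformly. Each draws $\lceil b/m\rceil$ independent uniform indices $j$, and the differences $g_{i,j}(z)-g_{i,j}(z')$ are averaged. It costs at most $4b$ calls and $2\lceil b/m\rceil$ rounds.

An estimator has *variance parameter* $\nu^2$ if its variance is at most $\nu^2\|z-z'\|^2$. Sampling nodes without replacement gives nonpositive covariances, and for $b>m$ the samples in $\mathsf C_b$ are independent. Hence $\mathsf C_b$ has parameter $\bar L^2/b$. The estimator $\mathsf N_k$ has parameter $\rho^2=\delta^2/k$ for $k<m$, and $\rho^2=0$ for $k=m$.

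**Algorithm 1** (two-snapshot extragradient)

**Input:** step size $\eta$, probabilities $q\le p$, integers $k$ and $T$, and an estimator $\mathsf E\in\{\mathsf N_k,\mathsf C_b\}$.

Set $z^0=v=w=0$ and $s=g(w)$. For $t=0,\dots,T-1$:

1. $\bar z=(1-p-q)z^t+pv+qw$.
2. $u=\bar z-\eta\,(s+\mathsf E(\bar z,v))$.
3. $z^{t+1}=\bar z-\eta\,(s+\mathsf E(u,v))$.
4. Independently of the past, do exactly one of the following:
   - with probability $q$, set $v=w=z^{t+1}$, compute and store $g(w)$, and set $s=g(w)$;
   - with probability $p-q$, set $v=z^{t+1}$ and $s=g(w)+\mathsf N_k(v,w)$;
   - with probability $1-p$, keep $v,w,s$.

**Output:** $z^T$.

Refreshing either snapshot takes $\Theta(n)$ rounds, but refreshing $v$ alone occupies only $k$ nodes. Spare rounds can therefore be used to keep $v$ close to the iterate, which permits a smaller batch in $\mathsf C_b$.

### 3.2 Complexity Analysis

The error in $s$ is reused over many iterations. The next lemma shows that the two anchors in Step 1 absorb it.

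**Lemma 3.1.** *Let Assumptions 2.1–2.4 hold, and let $\nu^2$ and $\rho^2$ be the variance parameters of $\mathsf E$ and $\mathsf N_k$. If*
$$\eta=\frac1{8L},\qquad\frac{\mu}{4L}\le q\le p\le\frac14,\qquad\nu^2\le pL^2,\qquad\rho^2\le pqL^2,$$
*then $\mathbb E\|z^t-z^*\|^2\le(1-\mu/(64L))^t\|z^*\|^2$.*

Choosing the parameters according to the budgets gives the upper bound.

**Theorem 3.2.** *Let $\max\{D,mn\log(1/\epsilon)\}\le W\le mD$, and let (C1)–(C3) hold with $c=1$. With suitable parameters, Algorithm 1 achieves $(CW,CD)$ for an absolute constant $C$. On a connected network of diameter $\Delta$, given a shortest-path spanning tree and shared randomness, it uses $O(\Delta L\tau)$ communication rounds with $O(1)$ vectors per message.*

*Remark 3.3.* A network whose mixing matrix has characteristic number $\chi$, as in [1], satisfies $\Delta=O(\sqrt\chi\log 2m)$. Thus every point of the frontier keeps the communication bound $\tilde O(\sqrt\chi L\tau)$ of DIVERSE, although we aggregate on a tree instead of using gossip.

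## 4 The Lower Complexity Bounds

Our lower bounds place no restriction on communication or on the query points.

**Definition 4.1.** A *randomized first-order algorithm* proceeds in rounds. In each round it chooses a nonempty set of nodes and, for each chosen node $i$, an index $j$ and a point $z$. It then receives the corresponding values $f_{i,j}(z)$ and $g_{i,j}(z)$. Its choices, stopping time and output are arbitrary measurable functions of a random seed and of all answers from earlier rounds.

**Theorem 4.2.** *Let $\max\{D,mn\}\le W\le mD$. If a randomized first-order algorithm achieves $(W,D)$, then (C1)–(C3) hold with $c=2^{-20}$. This remains true if the algorithm only has to solve quadratic instances in which*

- *every $f_{i,j}$ is $\mu$-strongly-convex-$\mu$-strongly-concave and $\bar L$-smooth, and*
- *every $f_i$ is $\max\{L,\delta\}$-smooth.*

*For (C1) and (C3), one may further require $f_1=\dots=f_m$.*

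This settles the worst-case role of all the local constants discussed in [1]. These are $L_l\ge L$, the per-node mean-squared constant $\bar L_l\ge\bar L$, and the component constant $L_{\max}\ge\bar L$. The hard instances with $\delta=\min\{L_l,\bar L\}$ obey all three bounds, and Theorem 3.2 applies with the same $\delta$. In our range of budgets, knowing $L_l$ can therefore help, while knowing $\bar L_l$ and $L_{\max}$ in addition gains at most a constant factor.

*Remark 4.3.* The regime $\bar L\gg\sqrt nL_l$ does not occur in minimization with convex components. There each component is $nL_l$-smooth, and cocoercivity gives Assumption 2.3 with $\bar L=\sqrt nL_l$. In minimax problems, large bilinear terms can cancel within a node while all components remain convex-concave.

The usual argument, which counts nonzero coordinates along a chain, is not suited to (C3). If all $f_i$ coincide, every node holds the next link in some component. Then $O(n)$ random calls, spread over many nodes, are likely to expose it.

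In our instance every call exposes the next link, of strength $\lambda$, together with a large orthogonal error. The error can be cancelled within one node, which takes order $n$ rounds. It can also be averaged out across nodes, which takes order $\bar L^2/\lambda^2$ calls. A tensor construction forces one of these costs to be paid on average for each of order $\lambda\tau$ links. Thus
$$\frac Dn+\frac{W\lambda^2}{\bar L^2}\gtrsim\lambda\tau,$$
and taking $\lambda$ to be a large multiple of $D/(n\tau)$ gives (C3). Appendix C contains the proof.

## 5 Conclusion

We have determined, up to absolute constants, the joint complexity of calls and rounds for problem (1) under global, node-level and component-level smoothness. The result assumes $L\ge2\mu$, $\epsilon\le1/64$ and $W\ge mn\log(1/\epsilon)$. It shows that the simultaneous optimality found in [1] can fail polynomially when node-level information is added.

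Our hard instances have dimension exponential in the chain length, and we do not know whether (C3) holds in polynomial dimension. We also leave open the exact frontier for $W<mn\log(1/\epsilon)$.

## Appendix

Appendix A works out Table 1 and two examples. Appendices B and C prove the upper and lower bounds.

## A Examples of the Trade-off

Take the setting of Table 1, so that $\delta=L$, and let $c=2^{-20}$. No pair with $W<mn$ is achievable. Otherwise we could enlarge it to $(mn,\max\{D,n\})$, and (C2) would give $mn\ge cn\sqrt mL\tau>mn$.

Theorem 4.2 therefore applies to every algorithm. In units of $nL\tau$, it gives
$$W\ge c\sqrt m,\qquad D\ge c\min\{1,\theta^2/W\}.\tag{2}$$
Together with $W\le mD$, this yields $D\ge c\,\theta/\sqrt m$.

Conversely, the pair $(w,\min\{1,\theta^2/w\})$ satisfies the hypotheses of Theorem 3.2 for every $w\in[\sqrt m,\theta\sqrt m]$. Hence the separate optima are $W_{\min}=\Theta(\sqrt m)$ and $D_{\min}=\Theta(\theta/\sqrt m)$.

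*Example A.1* (polynomial incompatibility). Let $\theta=m^{1/4}$. By (2), either $D\ge c$ or $WD\ge c\sqrt m$. In both cases,
$$\frac{W}{W_{\min}}\cdot\frac{D}{D_{\min}}=\Omega(m^{1/4}).$$
The call bound of DIVERSE can be divided by any $s\in[1,m^{1/4}]$, and the optimal number of rounds then becomes $\Theta(sD_{\min})$.

*Example A.2* (an abrupt transition). Let $\theta=\sqrt m/t$, where $t$ is a large absolute constant and $m\ge t^4$. Then $D_{\min}=\Theta(1/t)$, so $D<c$ is attainable. With $O(1)$ rounds, $O(\sqrt m)$ calls suffice. With $D<c$, however, (2) forces $W\ge c\theta^2/D>m/t^2$. A constant-factor saving in rounds thus costs a factor $\Omega(\sqrt m)$ in calls.

## B The Proofs for Section 3

### B.1 The Proof of Lemma 3.1

Let $v,w,s$ denote the values at the start of iteration $t$. Put $\alpha=1-p-q$ and $\gamma=\eta\mu\le1/16$, and define
$$Z_t=\mathbb E\|z^t-z^*\|^2,\qquad V_t=\mathbb E\|v-z^*\|^2,\qquad Y_t=\mathbb E\|w-z^*\|^2,$$
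$$\Gamma=\alpha\|u-z^t\|^2+p\|u-v\|^2+q\|u-w\|^2 .$$
For every point $a$,
$$\alpha\|a-z^t\|^2+p\|a-v\|^2+q\|a-w\|^2=\|a-\bar z\|^2+\alpha\|\bar z-z^t\|^2+p\|\bar z-v\|^2+q\|\bar z-w\|^2.\tag{3}$$
Taking $a=u$ and using $q\le p$, we obtain
$$\max\{\|u-\bar z\|^2,\ p\|\bar z-v\|^2,\ p\|u-v\|^2\}\le\Gamma,\qquad q\|v-w\|^2\le2\Gamma.\tag{4}$$

Let $G=s+\mathsf E(u,v)$, so that $z^{t+1}=\bar z-\eta G$. Expanding the squares gives
$$\|z^{t+1}-z^*\|^2=\|\bar z-z^*\|^2-\|\bar z-u\|^2+\|z^{t+1}-u\|^2-2\eta\langle G,u-z^*\rangle.\tag{5}$$
By (3) with $a=z^*$ and $a=u$, the first two terms on the right have total expectation $\alpha Z_t+pV_t+qY_t-\mathbb E\Gamma$.

The vector $s$ cancels in $z^{t+1}-u$. Hence (4) gives
$$\mathbb E\|z^{t+1}-u\|^2\le3\eta^2\,\mathbb E\big[L^2\|u-\bar z\|^2+\nu^2\|\bar z-v\|^2+\nu^2\|u-v\|^2\big]\le\tfrac9{64}\mathbb E\Gamma.\tag{6}$$

Let $h=s-g(v)$. Condition on which branch of Step 4 is taken in each iteration. Then either $h=0$, or $h$ is the error of a node estimator drawn after the current $v$ and $w$ were determined. Therefore
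$$\mathbb E\langle h,v-z^*\rangle=0,\qquad\mathbb E\|h\|^2\le\rho^2\,\mathbb E\|v-w\|^2 .$$
The conditional mean of $G$ just before Step 3 is $g(u)+h$. Strong monotonicity, Young's inequality and (4) now yield
$$\begin{aligned}-2\eta\,\mathbb E\langle G,u-z^*\rangle&\le-2\gamma\,\mathbb E\|u-z^*\|^2-2\eta\,\mathbb E\langle h,u-v\rangle\\&\le-2\gamma\,\mathbb E\|u-z^*\|^2+\tfrac p4\mathbb E\|u-v\|^2+\tfrac{4\eta^2\rho^2}{p}\mathbb E\|v-w\|^2\\&\le-\gamma Z_{t+1}+2\gamma\,\mathbb E\|z^{t+1}-u\|^2+\tfrac38\mathbb E\Gamma .\end{aligned}$$
Substitute this and (6) into (5). The coefficient of $\mathbb E\Gamma$ is at most $-1+\frac38+\frac98\cdot\frac9{64}<0$. Together with Step 4, this gives
$$(1+\gamma)Z_{t+1}\le\alpha Z_t+pV_t+qY_t,$$
$$V_{t+1}=pZ_{t+1}+(1-p)V_t,\qquad Y_{t+1}=qZ_{t+1}+(1-q)Y_t .$$

Set $\beta=\gamma/4\le q$ and $A_t=(1-\beta/2)^t\|z^*\|^2$. We show by induction that
$$Z_t\le A_t,\qquad V_t\le(1+\beta/p)A_t,\qquad Y_t\le(1+\beta/q)A_t .$$
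These bounds hold at $t=0$. If they hold at $t$, then $Z_{t+1}\le\frac{1+2\beta}{1+4\beta}A_t\le A_{t+1}$. Since $\beta\le p$, we also have
$$V_{t+1}\le(1+\beta/p-\beta)A_t\le(1+\beta/p)A_{t+1}.$$
The same computation with $q$ in place of $p$ handles $Y_{t+1}$. Finally, $\beta/2=\mu/(64L)$. ∎

### B.2 The Proof of Theorem 3.2

Take $\eta=1/(8L)$ and $T=\lceil64L\tau\rceil$. Write $\omega=W/(L\tau)$ and $d=D/(L\tau)$. The hypotheses say that $1\le d\le\omega\le md$, that $\omega\ge mn\mu/L$, and that
$$\omega\ge\min\{mn,\ n\sqrt m\,\delta/L,\ \sqrt{mn}\,\bar L/L\},\qquad d\ge\min\{n,\ n\bar L^2/(\omega L^2)\}.$$
It suffices to satisfy Lemma 3.1 with $O(\omega)$ expected calls and $O(d)$ expected rounds per iteration. Set
$$q=\tfrac14\min\{1,\omega/(mn)\}\ge\frac{\mu}{4L},\qquad b=\lceil4\omega\rceil .$$
One use of $\mathsf C_b$ costs $O(\omega)$ calls and $O(1+\omega/m)=O(d)$ rounds.

**Case I: $\omega\ge\min\{mn,n\sqrt m\,\delta/L\}$.** Set
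$$p=\tfrac14\min\{1,d/n\}\ge q,\qquad k=\min\{m,\lceil16mq/p\rceil\}.$$
If $k=m$, then $\rho=0$. If $k<m$, then $q<1/4$, so $\omega=4mnq<mn$. The case hypothesis then gives $\delta\le4\sqrt m\,qL$, and hence $\rho^2=\delta^2/k\le pqL^2$. In either situation,
$$pkn\le16mnq+pn\le5\omega .$$

If $d\ge n$, take $\mathsf E=\mathsf N_k$. Then $\nu^2=\rho^2\le pL^2$. Since $p=1/4$, one use costs at most $40\omega$ calls and $2d$ rounds.

If $d<n$, take $\mathsf E=\mathsf C_b$. Now $d\ge n\bar L^2/(\omega L^2)$, so
$$\nu^2\le\frac{\bar L^2}{4\omega}\le\frac{dL^2}{4n}=pL^2 .$$

**Case II: otherwise.** Then $\sqrt{mn}\,\bar L/L\le\omega<mn$. Take $p=q$, $k=m$ and $\mathsf E=\mathsf C_b$. We have $\rho=0$ and
$$\nu^2\le\frac{\bar L^2}{4\omega}\le\frac{\omega L^2}{4mn}=pL^2 .$$

In both cases, Step 4 costs $qmn+2(p-q)kn=O(\omega)$ calls and at most $2pn=O(d)$ rounds in expectation. Initialization costs $mn\le W$ calls and $n\le D$ rounds.

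**Communication rounds.** The root of the tree stores the iterates. Each iteration needs $O(1)$ broadcasts and summations along the tree, and each of these takes at most $\Delta$ rounds. A final broadcast delivers the output.

For Remark 3.3, a normalized Chebyshev polynomial of degree $O(\sqrt\chi\log2m)$ in the mixing matrix is within $1/(2m)$ of $\mathbf 1\mathbf 1^\top/m$ in operator norm. All its entries are then positive, so $\Delta$ is at most that degree. ∎

## C The Proofs for Section 4

### C.1 The Hard Instance

Fix $0<\lambda\le L/4$. Let $\mathcal H$ be the Euclidean space with orthonormal basis $e$, $\{e_i\}_{i\le m}$, $\{e_{i,j}\}_{i\le m,\,j\le n}$. Define
$$a_{i,j}=\lambda e+\frac\delta4\Big(e_i-\frac1m\sum_{i'}e_{i'}\Big)+\frac{\bar L}4\Big(e_{i,j}-\frac1n\sum_{j'}e_{i,j'}\Big).$$
The last term averages to zero within each node. The middle term averages to zero over the nodes.

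For an integer $K\ge1$, let $\mathcal F=\bigoplus_{l=0}^K\mathcal H^{\otimes l}$. We call $\mathcal H^{\otimes l}$ *level* $l$. Level $0$ is spanned by a unit vector $e^{\otimes0}$.

For $a\in\mathcal H$, let $C(a)$ map $v$ to $v\otimes a$ on levels below $K$, and let it vanish on level $K$. Its transpose maps $v\otimes a'$ to $\langle a,a'\rangle v$ and vanishes on level $0$. The operator
$$S(a)=C(a)^\top-C(a)$$
is skew-symmetric, is linear in $a$, and has norm at most $2\|a\|$.

Let $r\in(0,1)$ solve $1/r-r=\mu/\lambda$, and set
$$g_{i,j}(z)=\mu z+S(a_{i,j})z-(\lambda/r)\,e^{\otimes0}.\tag{7}$$
Let $x$ collect the even levels of $z$ and $y$ the odd levels. Since $S(a)$ exchanges the two parities, (7) is the gradient operator of
$$f_{i,j}(x,y)=\tfrac\mu2\|x\|^2+\langle x,S(a_{i,j})y\rangle-\tfrac\mu2\|y\|^2-(\lambda/r)\langle e^{\otimes0},x\rangle .$$
This function is $\mu$-strongly-convex-$\mu$-strongly-concave.

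Skew-symmetry gives $\|\mu I+S(a)\|^2\le\mu^2+4\|a\|^2$. Since $\mu\le L/2$, the squared Lipschitz constants of $g$, $g_i$ and $g_{i,j}$ are at most
$$\frac{L^2}2,\qquad\frac{L^2}2+\frac{\delta^2}4\le\max\{L,\delta\}^2,\qquad\frac{L^2}2+\frac{\delta^2}4+\frac{\bar L^2}4\le\bar L^2,$$
respectively. Moreover, $g_i-g$ is $(\delta/2)$-Lipschitz. The instance thus satisfies Assumptions 2.1–2.4 and the two additional conditions of Theorem 4.2. If it is built with $\delta=0$, all $f_i$ coincide.

### C.2 A Fractional Zero-Chain Property

For a set $Q$ of index pairs, let $\mathcal V(Q)=\operatorname{span}\{a_{i,j}:(i,j)\in Q\}$. Call $Q$ *weak* if $\|P_{\mathcal V(Q)}e\|^2\le1/2$.

**Lemma C.1.** *The set $Q$ is weak in each of the following cases.*

*(a) It contains at most $n/2$ pairs from each node, and $|Q|\le\bar L^2/(32\lambda^2)$.*

*(b) $|Q|\le mn/4$ and $\lambda\le\frac18\min\{\delta/\sqrt m,\ \bar L/\sqrt{mn}\}$.*

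*Proof.* Consider $\xi=e+\sum_i\alpha_ie_i+\sum_{i,j}\beta_{i,j}e_{i,j}$, where $\sum_i\alpha_i=0$ and $\sum_j\beta_{i,j}=0$ for every $i$. Then
$$\langle\xi,a_{i,j}\rangle=\lambda+\frac{\delta\alpha_i}4+\frac{\bar L\beta_{i,j}}4 .$$
It suffices to make this vanish on $Q$ with $\|\alpha\|^2+\|\beta\|^2\le1$. Indeed, in that case $1=\langle\xi,e\rangle^2\le2\|P_{\mathcal V(Q)^\perp}e\|^2$.

We use the following extension. A constant prescribed on at most half of a set of coordinates can be extended, by another constant, to a vector with zero sum. This does not increase the largest modulus, and it at most doubles the squared norm.

(a) Take $\alpha=0$ and $\beta_{i,j}=-4\lambda/\bar L$ on $Q$, and extend $\beta$ within each node. Then $\|\beta\|^2\le32|Q|\lambda^2/\bar L^2\le1$.

(b) Call a node heavy if it has more than $n/2$ pairs in $Q$. There are at most $m/2$ heavy nodes. On these, set $\alpha_i=-4\lambda/\delta$ and $\beta_{i,j}=0$. Extend $\alpha$ to all nodes, so that $\|\alpha\|^2\le16m\lambda^2/\delta^2\le1/4$.

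On each other node, set $\beta_{i,j}=-(4\lambda+\delta\alpha_i)/\bar L$ for $(i,j)\in Q$, and extend within the node. The prescribed values have modulus at most $8\lambda/\bar L$. Hence $\|\beta\|^2\le128|Q|\lambda^2/\bar L^2\le1/2$. ∎

A *schedule* records the index pairs called in each round. Let $\mathcal R^t\subseteq\mathcal F$ be spanned by $e^{\otimes0}$ and all tensors $a_{c_1}\otimes\dots\otimes a_{c_l}$ with $l\le K$, where the pairs $c_1,\dots,c_l$ are called in strictly increasing rounds up to round $t$. This space is the direct sum of its parts in the individual levels. Since $C(a)$ appends a factor and $C(a)^\top$ removes the last one,
$$S(a_c)\,\mathcal R^{t-1}\subseteq\mathcal R^t\quad\text{for every pair $c$ called in round $t$}.\tag{8}$$

Let $\mathcal R$ be the final space, and define the *reach* of the schedule as
$$\sum_{l=0}^K\|P_{\mathcal R}\,e^{\otimes l}\|^2 .$$
This quantity takes the place of the number of discovered coordinates.

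**Lemma C.2.** *A schedule with $R$ rounds has reach at most $R+1$. If its calls, listed chronologically with ties broken arbitrarily, can be cut into $B$ consecutive blocks whose index sets are weak, then its reach is at most $2B+1$.*

*Proof.* The first claim holds because $\mathcal R$ has no part above level $R$.

For the second, let $\mathcal V_s$ be the space $\mathcal V(Q)$ of block $s$. For $1\le s\le B+1$, let $\mathcal S_0(s)$ be level $0$, and for $l\ge1$ put
$$\mathcal S_l(s)=\sum_{s\le s_1\le\dots\le s_l\le B}\mathcal V_{s_1}\otimes\dots\otimes\mathcal V_{s_l}.$$
An empty sum is $\{0\}$. The part of $\mathcal R$ in level $l$ lies in $\mathcal S_l(1)$, and $\mathcal S_l(s+1)\subseteq\mathcal S_l(s)$. For $l\ge1$ and $s\le B$, separating the terms with $s_1=s$ gives
$$\begin{aligned}\mathcal S_l(s)&\subseteq\mathcal V_s\otimes\mathcal S_{l-1}(s)+\mathcal H\otimes\mathcal S_{l-1}(s+1)\\&=\big(\mathcal V_s\otimes\mathcal S_{l-1}(s)\big)\oplus\big(\mathcal V_s^\perp\otimes\mathcal S_{l-1}(s+1)\big),\end{aligned}$$
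and the last sum is orthogonal.

Write $\pi_l(s)=\|P_{\mathcal S_l(s)}e^{\otimes l}\|^2$ and $\sigma_s=\|P_{\mathcal V_s}e\|^2\le1/2$. Since $\pi_{l-1}(s)\ge\pi_{l-1}(s+1)$,
$$\pi_l(s)\le\sigma_s\pi_{l-1}(s)+(1-\sigma_s)\pi_{l-1}(s+1)\le\tfrac12\pi_{l-1}(s)+\tfrac12\pi_{l-1}(s+1).$$
Thus $\Pi(s)=\sum_{l=0}^K\pi_l(s)$ satisfies $\Pi(s)\le1+\frac12\Pi(s)+\frac12\Pi(s+1)$, that is, $\Pi(s)\le\Pi(s+1)+2$. As $\Pi(B+1)=1$, the reach is at most $\Pi(1)\le2B+1$. ∎

**Lemma C.3.** *Fix an integer $N\ge1$. For all sufficiently large $K$, every schedule of reach at most $N$ satisfies*
$$\operatorname{dist}(z^*,\mathcal R)^2\ge\tfrac12\exp(-N\mu/\lambda)\,\|z^*\|^2 .$$

*Proof.* The global operator is $g(z)=\mu z+\lambda S(e)z-(\lambda/r)e^{\otimes0}$. For $\tilde z=\sum_{l=0}^Kr^le^{\otimes l}$, the definition of $r$ gives $g(\tilde z)=-\lambda r^{K+1}e^{\otimes K}$. By strong monotonicity,
$$\|\tilde z-z^*\|\le\lambda r^{K+1}/\mu .$$

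The numbers $\pi_l=\|P_{\mathcal R}e^{\otimes l}\|^2$ lie in $[0,1]$ and sum to at most $N$. The weights $r^{2l}$ decrease, so
$$\operatorname{dist}(\tilde z,\mathcal R)^2=\sum_{l=0}^Kr^{2l}(1-\pi_l)\ge\sum_{l=N}^Kr^{2l}.$$
As $K\to\infty$, the right side tends to $r^{2N}/(1-r^2)$, while $\|\tilde z\|^2\to1/(1-r^2)$ and $\|\tilde z-z^*\|\to0$. None of these quantities depends on the schedule. Hence $\operatorname{dist}(z^*,\mathcal R)^2\ge\frac12r^{2N}\|z^*\|^2$ for large $K$.

The claim follows from $2\log(1/r)\le1/r-r=\mu/\lambda$. ∎

### C.3 Arbitrary Randomized Algorithms

**Lemma C.4.** *Suppose that an algorithm achieves $(W,D)$ on the instances described in Theorem 4.2, and let $0<\lambda\le L/4$. Let $N$ be an integer such that, for every $K$, all schedules with at most $4W$ calls and at most $4D$ rounds have reach at most $N$. Then $N\ge\lambda\tau/2$.*

*Proof.* Choose $K$ as in Lemma C.3. Let $T=\lfloor4W\rfloor+1$ and $J=4T\dim\mathcal F$, and fix a unit vector $\phi\in\mathbb R^J$. Split $\mathcal E=\mathcal F\otimes\mathbb R^J$ as $\mathcal E_x\oplus\mathcal E_y$ according to the parity of the level. On $\mathcal E$, define
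$$\hat g_{i,j}(z)=\mu z+(S(a_{i,j})\otimes I)z-(\lambda/r)\,e^{\otimes0}\otimes\phi,$$
with corresponding functions $\hat f_{i,j}$. This instance has the same constants as (7), and its solution is $z^*\otimes\phi$.

Let $U=\operatorname{diag}(U_x,U_y)$ have independent Haar-distributed orthogonal blocks. We run the algorithm on the functions $\hat f_{i,j}(U^\top z)$, whose operators are $U\hat g_{i,j}(U^\top z)$. We abort before any round that would exceed $4W$ calls or $4D$ rounds. By Markov's inequality, the event $A$ that the algorithm finishes without being aborted has probability at least $1/2$.

**Sampling the rotation gradually.** Draw in advance $T$ standard Gaussian vectors in $\mathcal E_x$ and $T$ in $\mathcal E_y$, all independent. Maintain a subspace $M=M_x\oplus M_y$, initially zero, on which $U$ has been revealed. Given the seed and everything revealed so far, the restriction of $U_x$ to $\mathcal E_x\cap M_x^\perp$ is a uniform isometry onto $\mathcal E_x\cap(U_xM_x)^\perp$. The same holds independently for $U_y$.

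By invariance of Haar measure, the following operations have the correct conditional laws and preserve this property. We describe them for the $x$-block.

- To evaluate $U_x^\top x$, consider the part of $x$ orthogonal to $U_xM_x$. If it is nonzero, its preimage has a uniform direction in $\mathcal E_x\cap M_x^\perp$. Generate this direction by projecting the next unused Gaussian vector onto that space, and adjoin it to $M_x$.
- To evaluate $U_xv$, consider the part of $v$ orthogonal to $M_x$. If it is nonzero, generate its image with separate randomness, and adjoin $v$ to $M_x$.

In each round, first apply $U^\top$ to all queries. Then compute $\hat f_{i,j}$ and $\hat g_{i,j}$ at the resulting points, and apply $U$ to the operator values. At the end, apply $U^\top$ to the output and complete $U$ uniformly. This produces the correct joint law of $U$ and the run, and it uses at most $T$ Gaussian vectors per block.

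**Locating the output.** View the Gaussian vectors as matrices with $J$ columns. Let $\mathcal G\subseteq\mathbb R^J$ be the span of the rows of all of them, whether used or not. Its law is rotation invariant and its dimension is at most $T\dim\mathcal F$. Hence
$$\mathbb E\|P_{\mathcal G}\phi\|^2\le1/4 .$$

Consider the spaces
$$\mathcal N^t=\mathcal R^t\otimes\phi+\mathcal F\otimes\mathcal G .$$
They contain all the Gaussian vectors and are closed under taking $x$- and $y$-parts. By (8), $\hat g_c(\mathcal N^{t-1})\subseteq\mathcal N^t$ for every pair $c$ called in round $t$.

If $M\subseteq\mathcal N^{t-1}$ before round $t$, this inclusion still holds after $U^\top$ has been applied to the queries. After the answers are produced, $M\subseteq\mathcal N^t$. By induction, on the event $A$ the output satisfies
$$U^\top\hat z\in\mathcal R\otimes\phi+\mathcal F\otimes\mathcal G .$$

The orthogonal projection $P_{\mathcal R^\perp}\otimes P_{\mathcal G^\perp}$ annihilates this space. On $A$, therefore,
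$$\|U^\top\hat z-z^*\otimes\phi\|^2\ge\operatorname{dist}(z^*,\mathcal R)^2\,\big(1-\|P_{\mathcal G}\phi\|^2\big).$$
Lemma C.3 applies to every schedule within the two caps, however it was chosen. Taking expectations gives
$$\epsilon\ge\tfrac12\exp(-N\mu/\lambda)\big(\Pr(A)-\mathbb E\|P_{\mathcal G}\phi\|^2\big)\ge\tfrac18\exp(-N\mu/\lambda).$$
Since $\epsilon\le1/64$, we conclude that $N\mu/\lambda\ge\log\frac1{8\epsilon}\ge\frac12\log\frac1\epsilon$. ∎

### C.4 The Proof of Theorem 4.2

The hypotheses give $W\ge mn$ and $W\ge D\ge n$. The arguments for (C1) and (C3) do not use $\delta$. They may therefore be run on the instance built with $\delta=0$, whose local functions coincide.

**Proof of (C1).** Take $\lambda=L/4$. By Lemma C.2, we may apply Lemma C.4 with $N=\lfloor4D\rfloor+1\le5D$. Hence $D\ge L\tau/40$.

**Proof of (C2).** The claim is trivial if $\delta=0$. If $mn<4$, it follows from $W\ge D\ge L\tau/40$. Otherwise take
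$$\lambda=\tfrac18\min\{L,\ \delta/\sqrt m,\ \bar L/\sqrt{mn}\}.$$
Cut a schedule with at most $4W$ calls after every $\lfloor mn/4\rfloor\ge mn/8$ calls. This gives at most $32W/(mn)+1$ blocks, and each is weak by Lemma C.1(b).

By Lemma C.2, we may apply Lemma C.4 with an integer $N\le67W/(mn)$. Hence
$$W\ge\frac{mn\lambda\tau}{134}=\frac{\tau}{1072}\min\{mnL,\ n\sqrt m\,\delta,\ \sqrt{mn}\,\bar L\}.$$

**Proof of (C3).** For $n=1$, the claim follows from (C1). Let $n\ge2$, and suppose for a contradiction that
$$D<2^{-20}nL\tau\qquad\text{and}\qquad WD<2^{-20}n\bar L^2\tau^2 .$$
Set $\lambda=64D/(n\tau)$. The first inequality gives $\lambda\le L/4$. The second gives
$$\frac{\bar L^2}{32\lambda^2}=\frac{n^2\bar L^2\tau^2}{2^{17}D^2}>\frac{8nW}{D}\ge8 .$$
Therefore $b_0=\lfloor\bar L^2/(32\lambda^2)\rfloor$ is at least $4nW/D$.

Take any schedule with at most $4W$ calls and $4D$ rounds. Cut it after every $\lfloor n/2\rfloor\ge n/3$ rounds, and also after every $b_0$ calls. Each block has at most $n/2$ calls at any node and at most $b_0$ calls in total, so it is weak by Lemma C.1(a). The number of blocks is at most
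$$1+\frac{12D}{n}+\frac{4W}{b_0}\le\frac{14D}{n}.$$

By Lemma C.2, we may apply Lemma C.4 with an integer $N\le29D/n$. That lemma gives $N\ge\lambda\tau/2=32D/n$, a contradiction. ∎
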